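# Below 1/k: ETH-Tight Bounds for Mean and Geometric Median Matching with the Gaussian Kernel in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment matching prunes a dataset by picking $k$ of its $n$ samples whose average embedding is close to a target. The target is the empirical mean or, for corrupted data, the geometric median (GM). The benchmark for the matching error is $O(1/k)$. On some datasets no subset does better. On others the best subset is far better, and we ask how closely an efficient algorithm can approach it.

We answer this for the Gaussian kernel in every fixed dimension $d$, for data covered by a fixed number of unit cubes. We find a subset within $\varepsilon/k$ of the optimum in time
$$\exp\!\Big(O\Big(\frac{\log^{d+1}(1/\varepsilon)}{(\log\log(1/\varepsilon))^{d}}\Big)\Big)\cdot\mathrm{poly}(\text{input length}).$$
Under the Exponential Time Hypothesis (ETH), the exponent is optimal up to a constant factor for both targets, with $k=\Theta(n)$. In this setting, the best excess error achievable in polynomial time is therefore
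$$\frac1k\exp\!\Big(-\Theta\big((\log n)^{\frac1{d+1}}(\log\log n)^{\frac d{d+1}}\big)\Big).$$

## 1 Introduction

Training on a small subset of a dataset saves computation, provided that the subset resembles the whole. Acharya, Sanghavi, Dimakis and Dhillon [1] propose GM Matching for data that may be corrupted. It computes the geometric median of the embedded samples, then greedily selects $k$ samples whose mean approximates it. Their bound has two terms: the distance from the median to the clean mean, and a selection error of $O(1/k)$. We study how far the second term can be improved.

### 1.1 Accuracy vs. Running Time

An absolute bound below $1/k$ is impossible. If the data are split evenly between two points and $k$ is odd, every subset misses the mean by $\Omega(1/k)$. An improvement must therefore be measured against **the best subset of the given data**.

Section 4 of [1] asserts a guarantee of this kind for the mean, a $(1+\varepsilon)$ multiplicative approximation in polynomial time. For the linear kernel, the reduction in [6] rules this out unless P = NP, and we show the same for the Gaussian kernel. This leaves the additive question: *how small an excess over the best subset can be guaranteed, and at what cost?*

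### 1.2 Overview of Our Approach

At accuracy $\varepsilon$, Gaussian features have about $(\log(1/\varepsilon)/\log\log(1/\varepsilon))^d$ relevant coordinates, each carrying about $\log(1/\varepsilon)$ bits. The product is
$$\mathcal E(\varepsilon)=\frac{\log^{d+1}(1/\varepsilon)}{(\log\log(1/\varepsilon))^d},$$
which is also the order of the metric entropy of the Gaussian RKHS ball on a cube [14]. We show that this quantity governs the running time.

For the algorithm, the difficulty is that rounding errors add up over $n$ samples. We group the samples into small cells. Large cells that are tied to a small basis by short integer relations can be treated as continuous. The other large cells can be made nearly empty or nearly full, and the Sauer–Shelah lemma leaves few possibilities for which are which. Only $\mathrm{poly}(1/\varepsilon,\log n)$ samples then deviate from this pattern.

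For the lower bound, the difficulty is that a point has only $d$ coordinates, so its features cannot be chosen freely. We use the Chinese remainder theorem to give each point different locations modulo different primes. Its moments then enter different equations modulo each prime. This stores $\Omega(\mathcal E(\varepsilon))$ clauses at accuracy $\varepsilon$.

### 1.3 Contributions

The first three results concern the Gaussian kernel, fixed $d$, and data covered by a fixed number of unit cubes.

- We achieve excess error $\varepsilon/k$ in time $e^{O(\mathcal E(\varepsilon))}$ times a fixed polynomial (Theorem 1). To our knowledge, no $o(1/k)$ guarantee in polynomial time was known.
- Under ETH, the exponent is optimal for both the mean and the GM, in every dimension including $d=1$ (Theorem 2).
- Polynomial time can therefore improve on $1/k$ by more than any power of $\log n$. Under ETH, improving on it by a fixed power of $k$ takes time $n^{\Theta((\log n/\log\log n)^d)}$ (Corollary 1).
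- Under ETH, the exponent in $1/k$ cannot be improved in polynomial time for mean matching with any infinitely differentiable, translation-invariant, characteristic kernel (Theorem 3).

## 2 Related Work

**Herding and Thinning.** The $O(1/k)$ analysis of herding [2], which [1] follows, needs a ball around the target inside the convex hull of the features. This condition degenerates in infinite dimension [3]. For Gaussian kernels on bounded domains, kernel thinning achieves $1/k$ up to logarithmic factors [4]. In fixed dimension, $O(1/k)$ is known for the uniform error of Gaussian density estimates [5]. These guarantees do not improve when a much better subset exists.

**Hardness of Subset Selection.** Joshi et al. [6] prove NP-hardness for the linear kernel by a reduction from Partition. Following a conjecture in [7], Kirk [8] proves NP-hardness over the class of positive definite kernels. Gandikota, Ghazi and Grigorescu [9] prove hardness of matching several moments exactly over large finite fields. These works do not determine the cost of a given additive accuracy for a fixed kernel.

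**Connection to Integer Programming.** Algorithms for integer programs with few rows [10] need integer columns. Applying them directly requires rounding at accuracy $\varepsilon/n$, which gives superpolynomial time even for constant $\varepsilon$.

We borrow vertex rounding from [11], and short relations by pigeonhole from arguments such as [12]. Our independent sets are a variant of the dissociated sets of additive combinatorics. Mixed programs with few integer variables appear in approximation schemes such as [13]. Packing equations into digits is the classical Subset Sum technique.

## 3 Problem Setup: Competing with the Best Subset

### 3.1 Matching Objective

The data are $x_1,\dots,x_n\in\mathbb Q^d$, with repetitions allowed. The kernel $\omega$ has feature map $\phi:\mathbb R^d\to\mathcal H$.

**Definition 1 (Target).** The target $\mu$ is one of the following:

- the mean $\frac1n\sum_i\phi(x_i)$;
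- the geometric median, which minimizes $\sum_i\|\mu-\phi(x_i)\|$ (if the data take at most two values, we use the feature of a most frequent one);
- a given rational convex combination $\sum_i\pi_i\phi(x_i)$, such as an approximate median.

**Definition 2 (Excess Error).** For $S\subseteq[n]$ with $|S|=k$, let
$$\Delta(S)=\Big\|\mu-\frac1k\sum_{i\in S}\phi(x_i)\Big\|,\qquad \mathrm{OPT}=\min_{|S|=k}\Delta(S).$$
The excess error of $S$ is $\Delta(S)-\mathrm{OPT}$.

The two objectives of [1] are $\Delta(S)^2$ for the mean and for an approximate median.

### 3.2 Embedding

**Assumption 1 (Gaussian Features).** The integers $d\ge1$ and $b\ge4$ are fixed, and $\omega(x,x')=e^{-\|x-x'\|^2/2}$. All samples, clean or corrupted, lie in a union of $b$ unit cubes, which may be arbitrarily far apart.

Implicit constants may depend on $d$ and $b$. We write $\mathrm{poly}$ for a polynomial in the input length whose degree does not depend on $\varepsilon$.

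## 4 Warm-Up: The Rate 1/k via Rounding

We first replace features by short integer vectors, which we call *signatures*.

**Lemma 1 (Signatures).** Under Assumption 1, for each integer $K\ge16$ one can compute vectors $A_1,\dots,A_n\in\mathbb Z^m$ in time polynomial in the input length and $K$, with the following properties. The dimension is $m=O((\log K/\log\log K)^d)$. The entries and the number of distinct vectors are bounded by $K^{O(1)}$. For every $\xi\in\mathbb R^n$,
$$\sum_i\xi_iA_i=0\quad\Longrightarrow\quad\sum_i\xi_i=0\ \text{ and }\ \Big\|\sum_i\xi_i\phi(x_i)\Big\|\le\frac{\|\xi\|_1}{K}.\tag{1}$$

This recovers the benchmark rate without an interior ball.

**Lemma 2.** Under Assumption 1, if $\mu=\sum_i\pi_i\phi(x_i)$ for a probability vector with all $\pi_i\le1/k$, then $\mathrm{OPT}=O(1/k)$.

The proof rounds a fractional solution, and its last few roundings cost $1/k$ however small OPT is. Dynamic programming over signatures avoids this loss, but (1) then requires $K\approx n/\varepsilon$. The resulting time bound $e^{O(\mathcal E(\varepsilon/n))}$ is superpolynomial. Our task is to remove $n$ from this exponent.

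## 5 Matching Below 1/k

For $w\in\mathbb R^n$, put $f(w)=\|k\mu-\sum_iw_i\phi(x_i)\|$, so that $f(\mathbf 1_S)=k\Delta(S)$. Let
$$R=\big\lceil C_0\,\varepsilon^{-1}\log^{d+1}(n+2)\big\rceil,$$
where $C_0$ is a large constant.

### 5.1 Cells and Relations

Apply Lemma 1 with $K=R^9$. A **cell** $c$ is a class of samples with the same signature $A_c$. There are $M=R^{O(1)}$ cells. Write $n_c$ for the size of $c$, and $w(c)=\sum_{i\in c}w_i$. A cell is **heavy** if $n_c\ge R^7$. It is **deep** for $w$ if $R^5\le w(c)\le n_c-R^5$.

A **relation** is a nonzero integer vector $(\rho_c)$ with $|\rho_c|\le R$ and $\sum_c\rho_cA_c=0$. A set of cells is **independent** if it supports no relation. There is an integer
$$s=O\big((\log R/\log\log R)^d\big)$$
such that every set $I$ of $s$ cells supports a relation (Appendix C.1). Fix one such relation $\rho^I$ for each $I$.

Let $F$ be an independent set of heavy cells, so $|F|<s$. A heavy cell $c$ is **flexible** if $c\in F$ or $F\cup\{c\}$ is not independent. The other heavy cells are **rigid**.

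**Definition 3 (Admissible Pattern).** A pattern $\chi$ labels each rigid cell $0$ (nearly empty) or $1$ (nearly full). It is admissible if there is no set $I$ of $s$ rigid cells such that $\chi(c)=0$ whenever $\rho^I_c>0$ and $\chi(c)=1$ whenever $\rho^I_c<0$.

Each flexible cell receives a vector $\lambda_c\in\mathbb Q^F$. For $c\in F$, it is the corresponding unit vector. Otherwise, take a relation $\rho$ on $F\cup\{c\}$, which must have $\rho_c\ne0$, and put $\lambda_{c,j}=-\rho_j/\rho_c$. In both cases,
$$A_c=\sum_{j\in F}\lambda_{c,j}A_j,\qquad\|\lambda_c\|_\infty\le R,\tag{2}$$
and the entries of $\lambda_c$ have a common denominator at most $R$. Let $\Gamma\supseteq\mathbb Z^F$ be the lattice generated by these vectors, and let
$$\Lambda(w)=\sum_{c\text{ flexible}}w(c)\lambda_c .$$
Every integral $w$ has $\Lambda(w)\in\Gamma$.

### 5.2 Selection Procedure

**Algorithm 1.** For every independent set $F$ of heavy cells and every admissible pattern $\chi$, do the following.

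1. *(Enumerate.)* Let $U$ be the set of samples outside the flexible cells. Let $y^0\in\{0,1\}^U$ indicate the samples in rigid cells with $\chi=1$. Compute signatures $A'_i$ with $K=MR^8$. Among all $y\in\{0,1\}^U$ with $\|y-y^0\|_1\le MR^7$, list one for each attainable value of $\sum_{i\in U}(y_i-y_i^0)A'_i$.
2. *(Relax.)* For each listed $y$, minimize $f(w)$ to within $1/R$ subject to
$$w\in[0,1]^n,\quad w|_U=y,\quad\sum_iw_i=k,\quad\Lambda(w)\in\Gamma,\quad\text{all cells of }F\text{ deep for }w.\tag{3}$$
3. *(Round.)* If (3) is feasible, round its solution to a $k$-subset as in Appendix C.3.

Return the subset with the smallest $f$, up to an error $1/R$ in the comparison.

### 5.3 Theoretical Guarantee

**Theorem 1.** Under Assumption 1, for any target in Definition 1, any $1\le k\le n$ and any $0<\varepsilon\le1/16$, a deterministic algorithm finds a $k$-subset with
$$\Delta(S)\le\mathrm{OPT}+\varepsilon/k$$
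in time $e^{O(\mathcal E(\varepsilon))}\cdot\mathrm{poly}$.

### 5.4 Computational Limits

The lower bounds concern deterministic algorithms.

**Theorem 2.** Assume ETH. For every $d\ge1$ there is $c>0$ such that no algorithm achieves excess error $\varepsilon/k$ for the Gaussian kernel in time $e^{c\mathcal E(\varepsilon)}\cdot\mathrm{poly}$. This holds in each of two cases:

- the target is the mean, $k=n/2$, and the data lie in $[0,1]^d$;
- the target is the GM, $k=\sqrt3\,n/2+O(1)$, and the data lie in four unit cubes.

Put $L_n=(\log n)^{1/(d+1)}(\log\log n)^{d/(d+1)}$.

**Corollary 1.** Under Assumption 1, parts (a) and (b) hold for both the mean and the GM.

(a) For every constant $c$, excess error $e^{-cL_n}/k$ is achievable in polynomial time. Under ETH, no polynomial-time algorithm achieves $e^{-c(n)L_n}/k$ with $c(n)\to\infty$.

(b) For fixed $a>0$, excess error $k^{-1-a}$ is achievable in time $n^{O((\log n/\log\log n)^d)}\cdot\mathrm{poly}$. Under ETH, $O$ cannot be replaced by $o$.

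(c) Unless P = NP, mean matching has no polynomial-time constant-factor approximation.

The barrier at exponent one extends beyond the Gaussian kernel.

**Theorem 3.** Assume ETH. Fix $a>0$ and an infinitely differentiable, translation-invariant, characteristic kernel on $\mathbb R^d$. No polynomial-time algorithm achieves excess error $k^{-1-a}$ for the mean, even for data in $[0,1]^d$ and $k=n/2$.

## 6 Conclusion and Limitations

Under Assumption 1 and ETH, the $O(1/k)$ selection term can be improved relative to the best subset by a factor $e^{\Theta(L_n)}$ in polynomial time, and by no more.

The algorithm has large constants, and we have not implemented it. Both the dimension and the number of cubes are fixed. The lower bounds use $k=\Theta(n)$ and leave smaller budgets open. Our results concern the selection error only, and do not reduce the distance between the target and the clean mean.

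---

# Supplementary Material

## A Notation and Standard Tools

For $\alpha\in\mathbb Z_{\ge0}^d$, we write $|\alpha|=\sum_l\alpha_l$, $\alpha!=\prod_l\alpha_l!$ and $u^\alpha=\prod_lu_l^{\alpha_l}$. The first unit vector is $e_1$. We use the following results.

- **Mixed-integer programming [15, 16].** A rational mixed-integer linear program with $p$ integer variables can be solved in time $p^{O(p)}$ times a fixed polynomial in its encoding length.
- **Sauer–Shelah [17].** A subset of $\{0,1\}^M$ that shatters no $s$ coordinates has at most $(M+1)^s$ elements.
- **ETH with sparsification [18].** Under ETH there is $c_0>0$ such that 3-SAT with $N$ clauses cannot be decided in time $O(2^{c_0N})$.
- **Polynomial-time primitives [19].** We use vertices of rational polytopes, lattice bases, integer solutions of linear equations, and the ellipsoid method.

## B Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Write each sample as $o+u$ with $o\in\mathbb Z^d$ and $u\in[0,1)^d$. Only $O(1)$ values of $o$ occur. For each of them, $\mathcal H$ has an orthonormal basis in which $\phi(o+u)$ has coordinates $e^{-\|u\|^2/2}u^\alpha/\sqrt{\alpha!}$ [20].

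The map $\phi$ is 1-Lipschitz. Rounding $u$ down to a grid of mesh $1/(3dK)$ thus costs at most $1/(3K)$ and leaves $K^{O(1)}$ distinct points. The coordinates with $|\alpha|>t$ have total squared norm
$$e^{-\|u\|^2}\sum_{j>t}\frac{\|u\|^{2j}}{j!}\le\frac{d^{t+1}}{(t+1)!},$$
which is at most $(3K)^{-2}$ for some $t=O(\log K/\log\log K)$.

Keep the other coordinates, in a separate block for each $o$. Approximate them to within $1/(3mK)$ by integer multiples of that number. Let $A_i$ list these integers, followed by a coordinate equal to $1$. Then a linear map $\Psi$ satisfies $\|\phi(x_i)-\Psi A_i\|\le1/K$ for all $i$, which gives (1). ∎

**Proof of Lemma 2.** Start from $w=k\pi$, and choose $J\ge4$ with $2^J\ge n$. For $j=J,J-1,\dots,4$, take signatures with $K=2^j$. Move $w$ to a vertex of the polytope of vectors in $[0,1]^n$ that keep its signature sum and its integral coordinates. This leaves $O(j^d)$ fractional coordinates.

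By (1), the sum $\sum_iw_i=k$ is preserved. The first move changes $f$ by at most $1$, and each later move $j$ changes it by $O((j+1)^d2^{-j})$. These changes sum to $O(1)$. Round the last $O(1)$ fractional coordinates while keeping their sum. The result has $f=O(1)$. ∎

## C Proof of Theorem 1

We show that Algorithm 1 covers a near-optimal subset, and that every solution of (3) can be rounded with little loss. We then bound the running time.

### C.1 Preliminaries

**Making the target explicit.** Suppose that the target is the GM and the data take at least three values. Three of the features are unit vectors at mutual distances at least $\zeta=2^{-\mathrm{poly}}$. Their triangle has circumradius at most $1$, so its altitudes are at least $\zeta^2/2$. Every line therefore misses one of its vertices by at least $\zeta^2/4$.

Along a line that misses a point by $\delta$, the distance $r$ to that point has second derivative $\delta^2/r^3$. So the GM objective is $(\zeta^4/128)$-strongly convex on the convex hull of the features. The ellipsoid method then gives a rational convex combination within $\varepsilon/(4k)$ of the GM, in time polynomial in the input length and $\log(1/\varepsilon)$. It thus suffices to achieve excess error $\varepsilon/(2k)$ for explicit targets.

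**Existence of relations.** Let the signatures for $K=R^9$ have dimension $m$ and entries bounded by $R^{c_1}$, with $c_1$ an integer. Put $s=(c_1+3)m$. Let $m''$ be the signature dimension for $K=nR$. For large $C_0$,
$$s\log_2R\le R,\qquad m''+2s\le R,\qquad 7/R\le\varepsilon/2.\tag{4}$$
Any $s$ signatures have $(R+1)^s$ combinations with coefficients in $\{0,\dots,R\}$. These take at most $(2R^{c_1+2}+1)^m\le R^s$ values. Two of them coincide, and their difference is a relation.

### C.2 Structure of a Near-Optimal Subset

**Lemma 3.** There exist $z\in\{0,1\}^n$ with $\sum_iz_i=k$, an independent set $F$ of heavy cells, and an admissible pattern $\chi$ such that:

- $f(z)\le k\,\mathrm{OPT}+1/R$;
- every cell of $F$ is deep for $z$;
- $|z(c)-\chi(c)n_c|<R^5$ for every rigid cell $c$.

*Proof.* Start with an optimal $z$ and $F=\emptyset$, and repeat the following.

If some rigid cell is deep, add it to $F$. By the definition of rigidity, $F$ stays independent.

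Otherwise, every rigid cell is within less than $R^5$ of being empty or full, which defines $\chi$. If $\chi$ is admissible, stop. If not, take a set $I$ that violates Definition 3. Change each $z(c)$ by $R^5\rho_c^I$, adding or removing arbitrary samples of $c$.

This move adds samples only to nearly empty cells and removes them only from nearly full ones. Every nonzero change has size between $R^5$ and $R^6$, and $n_c\ge R^7$. So the move is possible and makes a rigid cell deep. It does not touch the cells of $F$.

Each move is followed by an enlargement of $F$, so there are fewer than $s$ moves. Each preserves the signature sum and changes at most $sR^6$ coordinates. By (1), the cardinality is preserved and $f$ increases in total by at most $s^2R^6/R^9\le1/R$. ∎

### C.3 Rounding the Relaxation

**Lemma 4.** From a rational $w$ satisfying (3), one can compute $z\in\{0,1\}^n$ with $\sum_iz_i=k$ and $f(z)\le f(w)+2/R$. The time is polynomial in $R$ and the lengths of $w$ and the input.

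*Proof.* Coordinates in $U$ stay fixed throughout.

*Step 1: few fractional coordinates.* Move $w$ to a vertex $w'$ of the polytope in $[0,1]^n$ that preserves its signature sum for $K=nR$, the vector $\Lambda(w)$, and the counts $w(c)$ for $c\in F$. By (4), $w'$ has at most $R$ fractional coordinates. By (1), $\sum_iw'_i=k$ and $f(w')\le f(w)+1/R$.

Put $z^0=\lfloor w'\rfloor$ and $\gamma=\Lambda(w')-\Lambda(z^0)$. Then $\gamma\in\Gamma$ and $\|\gamma\|_\infty\le R^2$.

*Step 2: few generators.* Scan the flexible cells outside $F$. Keep $c$ if $\lambda_c$ is not in the lattice generated by $\mathbb Z^F$ and the vectors already kept. Each kept vector at least doubles the index over $\mathbb Z^F$. Since $\Gamma\subseteq\frac1{R!}\mathbb Z^F$, at most $s\log_2(R!)\le R^2$ cells are kept. Compute integers $\kappa_c$ with
$$\gamma-\sum_{c\text{ kept}}\kappa_c\lambda_c\in\mathbb Z^F.\tag{5}$$

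We may reduce $\kappa_c$ modulo the denominator of $\lambda_c$. Choose $0\le\kappa_c<R$ if $z^0(c)\le n_c/2$, and $-R<\kappa_c\le0$ otherwise. Since $c$ is heavy, $0\le z^0(c)+\kappa_c\le n_c$.

*Step 3: repair.* For $j\in F$, let $\kappa_j$ be the $j$th entry of the vector in (5). Then $|\kappa_j|\le R^2+R^4$. Since $R^5-R\le z^0(j)\le n_j-R^5$, this change is feasible too.

Obtain $z$ from $z^0$ by changing each of these cell counts by $\kappa_c$, using arbitrary samples. Then $\Lambda(z)=\Lambda(w')$, so (2) gives $\sum_i(z_i-w_i')A_i=0$. Moreover,
$$\|z-w'\|_1\le R+R^3+s(R^2+R^4)\le R^6.$$
By (1), $\sum_iz_i=k$ and $f(z)\le f(w')+R^{-3}$. ∎

### C.4 Combining the Bounds

**Error.** Take $z,F,\chi$ from Lemma 3. Every cell in $U$ is either rigid or has fewer than $R^7$ samples, so $\|z|_U-y^0\|_1\le MR^7$. The algorithm therefore lists some $y$ with the same $A'$-sum as $z|_U$.

By (1), replacing $z|_U$ by $y$ preserves the cardinality and increases $f$ by at most $2/R$. The resulting vector satisfies (3). Minimizing costs a further $1/R$, rounding costs $2/R$, and the final comparison costs $1/R$. The output has
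$$f\le k\,\mathrm{OPT}+7/R\le k\,\mathrm{OPT}+\varepsilon/2.$$

**Enumeration.** There are $R^{O(s)}$ sets of at most $s$ cells, and their relations can be found by exhaustive search in time $R^{O(s)}$.

List the admissible patterns by labelling one rigid cell at a time, discarding every partial pattern that already violates Definition 3. At each stage the survivors shatter no set $I$ of size $s$, because $\rho^I$ excludes one labelling of $I$. By Sauer–Shelah, there are at most $(M+1)^s$ survivors at each stage.

Step 1 of the algorithm is a dynamic program over the samples of $U$. Its state is the number of changes together with the partial $A'$-sum. This sum has $O(s)$ integer entries of size $R^{O(1)}$, so there are $R^{O(s)}$ states.

**Relaxation.** In a basis of $\Gamma$, problem (3) has fewer than $s$ integer variables. An approximate factorization of the Gram matrix expresses $f^2$ on the feasible set, to within $1/(4R^2)$, as a sum of squares of $n$ rational affine forms with values in $[-3n,3n]$. Replace each square by the maximum of its tangents on a grid of mesh $1/(2nR)$. This adds an error of at most $1/(4R^2)$.

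The result is a mixed-integer linear program whose size is polynomial in $R$ and the input length. Its solution minimizes $f^2$ to within $1/R^2$, and hence $f$ to within $1/R$. It is found in time $s^{O(s)}R^{O(1)}\cdot\mathrm{poly}$.

**Total time.** The total is $R^{O(s)}\cdot\mathrm{poly}$. Since $\log R=O(\log(1/\varepsilon)+\log\log(n+2))$,
$$s\log R=O\big(\mathcal E(\varepsilon)+(\log\log(n+2))^{d+1}\big).$$
The second term is absorbed by the polynomial. ∎

## D Construction of the Hard Instances

Let $D$ be a sufficiently large integer in terms of $d$, let $P\ge D^2$ be an integer, and put $t=4dD<P$. Consider a 3-CNF formula with $N$ clauses, where
$$5N\le D^{d+1}\ell,\qquad \ell=\lfloor\log_7P\rfloor.\tag{6}$$
In this appendix, implicit constants depend only on $d$.

### D.1 Encoding a Formula in Integer Moments

**Lemma 5.** In time $P^{O(1)}$, one can construct $q=O(D^{d+1}\log P)$ items, each with a node $v_i\in\{0,\dots,8P^3\}^d$ and an integer weight $0\le a_i\le P^{O(D)}$, such that the following hold.

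(i) If the formula is satisfiable, some $\sigma\in\{\pm1\}^q$ has $\sum_i\sigma_ia_iv_i^\beta=0$ for all $|\beta|\le t$.

(ii) If $\sigma\in\{\pm1\}^q$ makes these sums vanish for all $|\beta|<dD$, then a satisfying assignment can be read from $\sigma$.

*Proof.* **Equations.** Represent truth values by $\pm1$. A clause with literal values $l_1,l_2,l_3$ is satisfied exactly when
$$l_1+l_2+l_3=\tau+\tau'+\tau''$$
holds for $\tau=1$ and some signs $\tau',\tau''$.

Give every clause six variables of its own. Link the copies of each formula variable by a path of equalities, and do the same for the copies of $\tau$. This gives at most $5N$ homogeneous equations $\sum_ic_{ei}\sigma_i=0$, with $c_{ei}\in\{0,\pm1\}$, in $6N$ variables. Each equation has at most six variables, and each variable occurs in at most three equations. After a global sign change, any solution has $\tau=1$. So the system is solvable exactly when the formula is satisfiable.

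**Slots.** Choose $D+12$ primes in $(P,2P]$, which exist for large $D$. Let $Q=P^{O(D)}$ be their product. Assign each equation $e$ its own slot $(p_e,y_e,j_e)$, where $p_e$ is one of the primes, $y_e\in\{1,\dots,D\}^d$ and $0\le j_e<\ell$.

We require that equations sharing a variable get different primes. A greedy assignment works: at each step, at most 12 primes are excluded by this rule, and by (6) fewer than $D$ primes have all their slots occupied.

**Variable items.** For each variable $i$, use the Chinese remainder theorem to choose a node $v_i$ and an even weight $0\le a_i<2Q$. For each equation $e$ containing $i$, require
$$v_i\equiv y_e,\qquad a_i\equiv c_{ei}7^{j_e}\pmod{p_e}.$$
Require $a_i\equiv0$ modulo the other chosen primes. The node is constrained modulo at most three primes, so its coordinates can be taken below $8P^3$. For every chosen prime $p$ and every polynomial $g$ with integer coefficients,
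$$\sum_{i\text{ variable}}\sigma_ia_ig(v_i)\equiv\sum_{e:\,p_e=p}7^{j_e}g(y_e)\sum_ic_{ei}\sigma_i\pmod p.\tag{7}$$

**Slack items.** For $y\in\{0,\dots,t\}^d$, let
$$g_y(v)=\prod_{l=1}^d\binom{v_l}{y_l}\binom{t-v_l}{t-y_l},\qquad B_y=\sum_{i\text{ variable}}\sigma_ia_ig_y(v_i).$$
The $g_y$ are the Lagrange polynomials of this grid. They take integer values on $\mathbb Z^d$, and $(t!)^dg_y$ has integer coefficients. For every $\sigma$,
$$|B_y|\le12NQ(8P^3)^{dt}\le2^JQ$$
for a suitable integer $J=O(D\log P)$.

At each node $y$, add items with weights $Q,Q,2Q,4Q,\dots,2^{J-1}Q$. Their signed sums are exactly the multiples of $2Q$ in $[-2^JQ,2^JQ]$. The total number of items is $6N+(t+1)^d(J+1)=O(D^{d+1}\log P)$.

**Proof of (i).** Give the variable items the signs of a solution. Apply (7) to $(t!)^dg_y$. Since every chosen prime exceeds $t$, each of them divides $B_y$. The weights are even, so $2Q$ divides $B_y$. Sign the slack items at $y$ so that they sum to $-B_y$.

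Every polynomial $g$ of degree at most $t$ equals $\sum_yg(y)g_y$. The variable items thus contribute $\sum_yg(y)B_y$, and the slack items cancel this exactly.

**Proof of (ii).** Fix a chosen prime $p$ and $y\in\{1,\dots,D\}^d$. The polynomial
$$g(v)=\prod_{l=1}^d\ \prod_{1\le j\le D,\ j\ne y_l}(v_l-j)$$
has degree less than $dD$. It vanishes on the rest of $\{1,\dots,D\}^d$, and $g(y)\not\equiv0\pmod p$. All slack weights vanish modulo $p$, so (7) gives
$$\sum_{e:\,(p_e,y_e)=(p,y)}7^{j_e}\sum_ic_{ei}\sigma_i\equiv0\pmod p.$$
Each inner sum lies in $[-6,6]$. The whole expression has absolute value less than $7^\ell<p$, so it is zero. If some inner sum were nonzero, the one with the smallest $j_e$ would be divisible by 7, which is impossible. Hence every equation holds. ∎

### D.2 Comparing Moments with the Kernel Norm

**Lemma 6.** For a kernel as in Theorem 3, there is a number $C_t$ with the following property. For points $u_j\in[0,r]^d$ and reals $\nu_j$, put
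$$m_\alpha=\sum_j\nu_ju_j^\alpha,\quad X=\max_{|\alpha|\le t}|m_\alpha|,\quad Y=\Big\|\sum_j\nu_j\phi(u_j)\Big\|,\quad V=\sum_{j:\,u_j\ne0}|\nu_j|.$$
Then
$$Y\le C_t(X+Vr^{t+1}),\qquad X\le C_t(Y+Vr^{t+1}).$$
For the Gaussian kernel, one can take $C_t=t^{O(t)}$.

*Proof.* By Bochner's theorem, $Y=\|\sum_j\nu_je^{\mathrm i\langle\xi,u_j\rangle}\|_{L^2(\Pi)}$, where $\Pi$ is the spectral measure of the kernel. All moments of $\Pi$ are finite because the kernel is smooth. Its support is $\mathbb R^d$ because the kernel is characteristic [21].

By Taylor's theorem, the function inside the norm differs from
$$G(\xi)=\sum_{|\alpha|\le t}\frac{\mathrm i^{|\alpha|}m_\alpha}{\alpha!}\xi^\alpha$$
by at most $V(r\|\xi\|_1)^{t+1}/(t+1)!$. Full support makes the $L^2(\Pi)$ seminorm a norm on polynomials of degree at most $t$. Equivalence of norms in finite dimension gives both inequalities.

For the Gaussian kernel, $\Pi$ is standard normal, and its absolute moments of order at most $2t+2$ are $t^{O(t)}$. This bounds the remainder and gives $\|G\|\le t^{O(t)}X$. Conversely, expand $G$ in at most $(t+1)^d$ orthonormal Hermite polynomials. Each expansion coefficient has modulus at most $\|G\|$, and each of these polynomials has monomial coefficients bounded by $t!$. Thus $X\le(t+1)^d(t!)^2\|G\|$. ∎

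### D.3 Turning Weights into Displacements

From now on, assume $C_t\le P^{O(D)}$. This always holds for the Gaussian kernel. For a large constant $C$ divisible by 10, put
$$h=P^{-C},\qquad\theta=h^{dD}.$$
The **core** consists of the $2q$ points
$$u_i=h(v_i+\theta^2a_ie_1),\qquad u'_i=hv_i.$$
For signs $\sigma_i,\sigma'_i$, let $\Sigma=\sum_i(\sigma_i\phi(u_i)+\sigma'_i\phi(u_i'))$.

Below, $\lesssim$ hides factors $P^{O(D)}$ that do not depend on $C$. We choose $C$ so that all these factors, as well as $q$ and the weights $a_i$, are at most $\theta^{-1/20}$. The core then lies in $[0,r]^d$ with $r=h(8P^3+1)\le1$. Since $t=4dD$, we have $2qr^{t+1}\lesssim\theta^4$.

**Lemma 7.** (i) If the formula is satisfiable, some signing with exactly $q$ plus signs has $\|\Sigma\|\le\theta^{3.9}$.

(ii) If $\|\Sigma+\nu\phi(0)\|<\theta^{3.1}$ for some real $\nu$, then $\sigma$ yields a satisfying assignment.

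*Proof.* For $|\alpha|\le t$, Taylor's theorem gives the moments of the signed core as
$$m_\alpha=h^{|\alpha|}\big(I_\alpha+\theta^2J_\alpha+\delta_\alpha\big),$$
where
$$I_\alpha=\sum_i(\sigma_i+\sigma_i')v_i^\alpha,\qquad J_\alpha=\alpha_1\sum_i\sigma_ia_iv_i^{\alpha-e_1},$$
and $J_\alpha=0$ if $\alpha_1=0$. Both $I_\alpha$ and $J_\alpha$ are integers, $|J_\alpha|\lesssim1$, and $|\delta_\alpha|\lesssim\theta^4$.

For (i), take $\sigma$ from Lemma 5(i) and $\sigma'=-\sigma$. All $I_\alpha$ and $J_\alpha$ vanish, so Lemma 6 gives $\|\Sigma\|\lesssim\theta^4$.

For (ii), suppose that $\sigma$ yields no satisfying assignment. By Lemma 5(ii), $J_\alpha\ne0$ for some $\alpha$ with $1\le|\alpha|\le dD$. If $I_\alpha\ne0$, the bracket has absolute value at least $1/2$. If $I_\alpha=0$, it has absolute value at least $\theta^2/2$. In both cases $|m_\alpha|\ge\theta^3/2$.

Mass at the origin changes neither this moment nor $V$. Lemma 6 gives $\theta^3\lesssim\|\Sigma+\nu\phi(0)\|+\theta^4$, so the norm is at least $\theta^{3.05}-\theta^4\ge\theta^{3.1}$. ∎

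### D.4 Realizing the Target

**Lemma 8.** For every even $n\ge\theta^{-5}$, one can construct in polynomial time an $n$-point instance of either kind in Theorem 2 with these properties:

(i) if the formula is satisfiable, then $k\,\mathrm{OPT}\le\theta^{3.8}$;

(ii) every $k$-subset with $k\Delta(S)\le\theta^{3.2}$ yields a satisfying assignment.

For the mean, every even $n\ge2q$ is allowed, as is every kernel satisfying the assumption of D.3.

*Proof.* **The mean.** Add $n-2q$ copies of the origin to the core, and put $k=n/2$. Give selected points the sign $+1$ and the others $-1$. Then
$$k\Delta(S)=\tfrac12\|\Sigma+\nu\phi(0)\|,$$
where $\nu$ is the sum of the signs of the added points. Both claims follow from Lemma 7. For (i), select half of the added points.

**The geometric median.** Take the core and $n/2-2q$ copies of $ne_1$. Add the images of all these points under $u\mapsto3ne_1-u$. This gives four clusters: two cores, and two piles at $ne_1$ and $2ne_1$. Features from different clusters have inner product at most $e^{-(n-1)^2/2}$. Let $k$ be the even integer nearest to $\sqrt3\,n/2$.

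The features are not collinear, so the median $\mu$ is unique. The reflection induces an isometry of $\mathcal H$ that permutes the features, and hence fixes $\mu$. So $\mu$ is equidistant from each feature and its mirror image, and this distance is at least $1/2$. The first-order condition gives
$$\mu=\sum_i\pi_i\phi(x_i),\qquad\pi_i\propto\frac1{\|\mu-\phi(x_i)\|},\qquad\sum_i\pi_i=1.$$
All these distances are at most $2$, so $\pi_i\le4/n$. The piles have equal weights, so $\mu$ is within $O(q/n)$ of $\frac12(\phi(ne_1)+\phi(2ne_1))$.

The distance from $\mu$ to a pile feature is therefore $\sqrt{1/2}+O(q/n)$, and its distance to a core feature is $\sqrt{3/2}+O(q/n)$. Each core point thus has
$$k\pi_i=\frac{k}{\sqrt3\,n}\big(1+O(q/n)\big)=\frac12+O(q/n).$$
Since $q^2/n\le\theta^4$, the following holds up to an error of norm $O(\theta^4)$:
$$k\mu=\frac12\sum_{u\text{ in the two cores}}\phi(u)+\Big(\frac k2-q\Big)\big(\phi(ne_1)+\phi(2ne_1)\big).\tag{8}$$

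For (i), use the signing of Lemma 7(i) in both cores, and select $k/2-q$ points from each pile. Then $k\Delta(S)\le\theta^{3.9}+O(\theta^4)\le\theta^{3.8}$.

For (ii), subtract the right side of (8) from $\sum_{i\in S}\phi(x_i)$. The first core contributes $\Sigma/2$, and the cross terms between clusters in the squared norm total $O(n^2e^{-(n-1)^2/2})$. Hence $k\Delta(S)\ge\|\Sigma\|/2-O(\theta^4)$. It follows that $\|\Sigma\|\le3\theta^{3.2}<\theta^{3.1}$, and Lemma 7(ii) applies. ∎

## E Proofs of Theorem 2, Corollary 1 and Theorem 3

Put $\varepsilon=\theta^{3.8}$, so that $2\varepsilon\le\theta^{3.2}$. By Lemma 8, any algorithm with excess error at most $\varepsilon/k$ decides satisfiability: run it, read an assignment from its output, and check that assignment.

**Proof of Theorem 2.** Given a formula with $N$ clauses, take $P=D^2$ and the least sufficiently large $D$ satisfying (6). Then
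$$N=\Theta(D^{d+1}\log D),\qquad\log(1/\theta)=\Theta(D\log D)=\Theta\big(N^{\frac1{d+1}}(\log N)^{\frac d{d+1}}\big).\tag{9}$$
Hence $\mathcal E(\varepsilon)=\Theta(N)$. Choose $n=\Theta(\theta^{-5})=2^{o(N)}$. Time $e^{c\mathcal E(\varepsilon)}\cdot\mathrm{poly}$ would decide 3-SAT in time $2^{O(cN)+o(N)}$, which contradicts ETH for small $c$. ∎

**Proof of Corollary 1.** The upper bounds follow from Theorem 1 with accuracies $e^{-cL_n}$ and $n^{-a}$, capped at $1/16$. For fixed $c,a>0$,
$$\mathcal E(e^{-cL_n})=O(\log n),\qquad\mathcal E(n^{-a})=O\big(\log^{d+1}n/(\log\log n)^d\big).$$
For the lower bounds, use the parameters in (9).

(a) Fix $\gamma>0$ and take $n=2\lceil2^{\gamma N}\rceil$. For large $N$, (9) gives $n\ge\theta^{-5}$ and $L_n=\Theta_\gamma(\log(1/\theta))$. If $c(n)\to\infty$, then eventually $e^{-c(n)L_n}\le\varepsilon$. A polynomial-time algorithm would decide 3-SAT in time $2^{O(\gamma N)}$, with the implicit constant independent of $\gamma$. For small $\gamma$, this contradicts ETH.

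(b) Take $n=2\lceil\theta^{-5-4/a}\rceil$. Since $k\ge n/2$, we have $k^{-a}\le\varepsilon$. Also $\log^{d+1}n/(\log\log n)^d=\Theta(N)$. The improved running time would be $2^{o(N)}$.

(c) Use the mean instance with $n=2q$, which is constructed in time polynomial in $N$. The thresholds in Lemma 8 differ by the factor $\theta^{-0.6}$, which tends to infinity. A constant-factor approximation would therefore decide 3-SAT. ∎

**Proof of Theorem 3.** Fix a large constant $D$ and take $P=7^{\lceil5N/D^{d+1}\rceil}$, so that (6) holds. The number $C_t$ does not depend on $N$. For large $N$ we thus have $P\ge D^2$ and $C_t\le P^D$, and the mean construction applies with
$$\log(1/\theta)=O(N/D^d+D).$$
Take $n=2\lceil\theta^{-5-4/a}\rceil$, so that $k^{-a}\le\varepsilon$. A polynomial-time algorithm would decide 3-SAT in time $2^{O(N/D^d+D)}$, with the implicit constant independent of $D$. For sufficiently large $D$, this contradicts ETH. ∎
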